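\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\title{Support detection in super-resolution by splitting zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Fernandez-Granda's theorem that
total-variation minimization locates point sources separated by $2/f_c$ from
noisy data with cut-off frequency $f_c$. The dual certificate is written down
explicitly by splitting the double zeros of the Fej\'er kernel. No linear
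system is solved, all constants can be checked by hand, and the argument covers
every $f_c\ge 1$.
\end{abstract}

\section{Introduction}

Super-resolution asks for the fine structure of a signal when only its low
frequencies have been measured. In the point-source model the signal is a
measure
\begin{equation}
 x=\sum_{t_j\in T}a_j\delta_{t_j},\qquad a_j\in\C\setminus\{0\},
\end{equation}
on the circle $\TT=\R/\Z$. For an integer $f_c\ge1$ and $n=2f_c+1$, the data are
$y=\mathcal F_nx+z$, where
\begin{equation}
 (\mathcal F_nx)(k)=\int_\TT e^{-i2\pi kt}\dd x(t),\qquad k\in\Z,\quad |k|\le f_c .
\end{equation}
All that is known about the noise $z\in\C^n$ is that
\begin{equation}\label{eq:noise}
 \|z\|_2\le\delta .
\end{equation}
Tightly clustered sources cannot be recovered stably from such data
\cite[Section~3.2]{CF14}, so they have to be kept apart.

\begin{definition}[Minimum separation]
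For $t,t'\in\TT$, let $|t-t'|$ denote the wrap-around distance. The minimum
separation $\Delta(T)$ is the infimum of $|t-t'|$ over distinct $t,t'\in T$.
\end{definition}

The estimate is a solution of the following convex program, posed over the
finite complex measures on $\TT$:
\begin{equation}\label{eq:program}
 \min_{\tilde x}\ \TV{\tilde x}\quad\text{subject to}\quad
 \|\mathcal F_n\tilde x-y\|_2\le\delta .
\end{equation}
Cand\`es and Fernandez-Granda \cite{CF14} proved that it equals $x$ when
$\delta=0$, $f_c\ge128$ and
\begin{equation}\label{eq:sep}
 \Delta(T)\ge2\lambda_c,\qquad \lambda_c:=1/f_c ,
\end{equation}
and they analyzed the effect of noise in \cite{CF13}. Fernandez-Granda
\cite[Theorem~1.2]{F13} then obtained guarantees for the individual spikes. Our
purpose is to give a simpler proof of his theorem. We state it with explicit
constants, and without assuming that the estimate is atomic.

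\begin{theorem}\label{thm:main}
Let $f_c\ge1$ and suppose that \eqref{eq:noise} and \eqref{eq:sep} hold. Put
$c=0.1649$ and $N_j=\{t\in\TT:|t-t_j|\le c\lambda_c\}$. Every solution $\hat x$
of \eqref{eq:program} satisfies
\begin{align*}
 \textup{(i)}\quad & |a_j-\hat x(N_j)|\le C_1\delta\quad\text{for all }t_j\in T,\\
 \textup{(ii)}\quad & \sum_j\int_{N_j}|t-t_j|^2\dd|\hat x|(t)\le C_2\lambda_c^2\delta,\\
 \textup{(iii)}\quad & |\hat x|\Big(\TT\setminus\bigcup_jN_j\Big)\le C_3\delta,
\end{align*}
with $C_2=192$, $C_3=192/c^2$ and $C_1=C_3+2$.
\end{theorem}

For $\hat x=\sum_l\hat a_l\delta_{\hat t_l}$ these are exactly the three
inequalities of \cite{F13}. As observed there, they bound the error in the
position of a spike independently of the other amplitudes.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, if $|a_j|>C_1\delta$, then the support
of $\hat x$ contains a point $\hat t$ with
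\[
 |\hat t-t_j|\le\lambda_c\sqrt{\frac{C_2\delta}{|a_j|-C_1\delta}} .
\]
\end{corollary}

Indeed, (i) gives $|\hat x|(N_j)\ge|a_j|-C_1\delta$, and (ii) gives
$|\hat t-t_j|^2\,|\hat x|(N_j)\le C_2\lambda_c^2\delta$ for a point $\hat t$ of
the support nearest to $t_j$.

The difficulty of the theorem lies in finding a dual certificate, that is, a
trigonometric polynomial that takes prescribed unimodular values on $T$ and
whose modulus drops quadratically away from $T$. In \cite{CF14} it is a
combination of translates of the squared Fej\'er kernel and of its derivative.
The coefficients solve a $2|T|\times2|T|$ system, and the analysis uses a Schur
complement and numerical bounds on the kernel and its first three derivatives.
The proof in \cite{F13} imports this certificate and builds a second polynomial
by the same method. Aza\"is, de Castro and Gamboa \cite[Lemma~B.3]{ACG15}
replace the second construction by an application of Bernstein's inequality, but
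they still take the certificate from \cite{CF14}. A refinement of the kernel
method reaches the separation $1.26\lambda_c$ for $f_c\ge10^3$ \cite{F16}.
(Section~2.8 of that paper also reports another proof of noiseless recovery, at
separation $1.56\lambda_c$, which we have not examined.) We do not try to
optimize the separation or the constants $C_i$.

Our contribution is to replace the construction of the certificate, and the
analysis behind it, by the product formula \eqref{eq:g}. We center the Fej\'er
kernel at one source and split its double zeros so that it vanishes at all the
other sources. Each splitting multiplies the kernel by a rational factor, and
\emph{at any given point at most one of these factors exceeds one in modulus}.
Every estimate on the product therefore reduces to an estimate on a single
factor.

The passage from the certificate to the theorem is not new: we follow
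\cite{F13}, with the shortcut from \cite{ACG15}. The squared Fej\'er kernel is
also the starting point of \cite{CF14}. Displacing the zeros of the sine is a
classical device in nonharmonic Fourier analysis \cite{Young}, and Lagrange
functions whose moduli have a bounded sum are familiar from Hermite--Fej\'er
interpolation and from P.~Beurling's theorem \cite[Chapter~VII]{Garnett}. We
have not found this particular splitting in the literature. The proof uses only
textbook results: Parseval's identity, Euler's products for the sine and cosine,
Bernstein's inequality and the Paley--Wiener theorem.

\section{Proof of Theorem~\ref{thm:main}}

The signal $x$ is feasible for \eqref{eq:program}, so $\TV{\hat x}\le\TV{x}$. In
particular there is nothing to prove if $T$ is empty. We call a trigonometric
polynomial of degree at most $f_c$ \emph{low-pass}, and we write
\[
 W(t)=\min\big\{1,\ \operatorname{dist}(t,T)^2/\lambda_c^2\big\}.
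\]
All three properties come from one family of polynomials, constructed in
Section~\ref{sec:partition}.

\begin{lemma}\label{lem:partition}
If $T$ obeys \eqref{eq:sep}, there are low-pass polynomials $p_j\ge0$, one for
each $t_j\in T$, such that $p_j(t_j)=1$ and
\begin{equation}\label{eq:partition}
 \sum_jp_j(t)\le1-\frac{W(t)}{96},\qquad t\in\TT .
\end{equation}
In particular $0\le p_j\le1$, and $p_j(t_l)=0$ for $l\ne j$.
\end{lemma}

These polynomials are periodized squares of the functions in the next lemma,
which is proved in Section~\ref{sec:kernel}. Let
\[
 K(s)=\Big(\frac{\sin\pi s}{\pi s}\Big)^2,\qquad K(0)=1,
\]
be the Fej\'er kernel on the line. By the \emph{spectrum} of a function $g$ on
$\R$ we mean the support of its Fourier transform
$\nu\mapsto\int g(s)e^{-i2\pi\nu s}\dd s$.

\begin{lemma}\label{lem:kernel}
Let $X\subset\R$ contain $0$, and let distinct points of $X$ be at least $1$
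apart. There is a continuous real function $g\in L^2(\R)$ with spectrum in
$[-1,1]$ such that $g(0)=1$ and
\begin{align}
 |g(s)|&\le K(s) &&\text{for }|s|\le3/4,\label{eq:peak}\\
 |g(s)|&\le 1/(4|s|) &&\text{for }s\ne0,\label{eq:decay}\\
 |g(s)|&\le |1-s/\tau| &&\text{for }|s|\ge1/2,\ \tau\in X\setminus\{0\}.\label{eq:vanish}
\end{align}
\end{lemma}

We first deduce the theorem from Lemma~\ref{lem:partition}. If $q$ is low-pass
and $|q|\le1$, then the Cauchy--Schwarz inequality, Parseval's identity and the
feasibility of $x$ and $\hat x$ give
\begin{equation}\label{eq:test}
 \Big|\int q\dd x-\int q\dd\hat x\Big|
 \le\|q\|_{L^2(\TT)}\,\|\mathcal F_n(x-\hat x)\|_2\le2\delta .
\end{equation}
Take $q=\sum_j(\overline{a_j}/|a_j|)\,p_j$. Then $|q|\le1-W/96$, so
\[
 \TV{\hat x}\le\TV{x}=\int q\dd x\le\int|q|\dd|\hat x|+2\delta
 \le\TV{\hat x}-\frac1{96}\int W\dd|\hat x|+2\delta ,
\]
and hence
\begin{equation}\label{eq:conc}
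 \int W\dd|\hat x|\le192\,\delta .
\end{equation}
The arcs $N_j$ are disjoint, $W(t)=|t-t_j|^2/\lambda_c^2$ on $N_j$, and
$W\ge c^2$ outside their union. Thus \eqref{eq:conc} gives (ii) and (iii).

For (i) we use Bernstein's inequality \cite[Chapter~X]{Zygmund}, which states
that $\|q'\|_\infty\le2\pi f_c\|q\|_\infty$ for low-pass $q$. Applied twice to
$p_j-\frac12$, it gives $|p_j''|\le2\pi^2f_c^2$. Every $t_l\in T$ is an extremum
of $p_j$, so by Taylor's formula $|p_j-p_j(t_l)|\le\pi^2W\le W/c^2$ on $N_l$.
Outside the arcs, $|p_j|\le1\le W/c^2$. Therefore
$|p_j-\mathbf 1_{N_j}|\le W/c^2$ on all of $\TT$. Since $\int p_j\dd x=a_j$,
\eqref{eq:test} and \eqref{eq:conc} yield
\[
 |a_j-\hat x(N_j)|\le2\delta+\int|p_j-\mathbf 1_{N_j}|\dd|\hat x|
 \le(2+192/c^2)\,\delta ,
\]
which is (i). \qed

\subsection{Proof of Lemma~\ref{lem:partition}}\label{sec:partition}

If $f_c=1$, then $T=\{t_1\}$ and we take
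$p_1(t)=\cos^2\pi(t-t_1)\le1-4|t-t_1|^2$. Assume now that $L:=f_c/2\ge1$. Put
$X_j=L(t_j+\Z)\subset\R$ and $X=\bigcup_jX_j$. By \eqref{eq:sep}, distinct points
of $X$ are at least $1$ apart. The set $X-\xi$ is the same for all $\xi\in X_j$.
Let $g_j$ be the function that Lemma~\ref{lem:kernel} provides for this set, and
define
\[
 G_\xi(s)=g_j(s-\xi)\quad(\xi\in X_j),\qquad\qquad
 p_j(t)=\sum_{\xi\in X_j}G_\xi(Lt)^2 .
\]
By \eqref{eq:decay} the series converges locally uniformly, so $p_j$ is
continuous, nonnegative and $1$-periodic. Its $k$th Fourier coefficient is
\[
 \int_\R g_j\big(L(t-t_j)\big)^2e^{-i2\pi kt}\dd t .
\]
This vanishes for $|k|>2L=f_c$, because $g_j^2$ has spectrum in $[-2,2]$. Hence
$p_j$ is low-pass. Moreover $p_j(t_j)\ge g_j(0)^2=1$, so it only remains to prove
\eqref{eq:partition}.

Fix $s=Lt$, let $\tau$ be a point of $X$ nearest to $s$, and set
$w=\min\{|s-\tau|,\frac12\}$, so that $w^2=W(t)/4$. For $\xi\in X\setminus\{\tau\}$
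we have $|s-\xi|\ge|\tau-\xi|/2\ge1/2$. Thus \eqref{eq:decay} and
\eqref{eq:vanish} give
\[
 |G_\xi(s)|\le\min\Big\{\frac1{2|\tau-\xi|},\ \frac{|s-\tau|}{|\tau-\xi|}\Big\}
 =\frac{w}{|\tau-\xi|}.
\]
We also have $|G_\tau(s)|\le K(w)$. If $|s-\tau|\le3/4$, this follows from
\eqref{eq:peak}, as $K$ decreases on $[0,1]$. Otherwise it follows from
\eqref{eq:decay}, as $1/3<4/\pi^2=K(1/2)$. The $m$th point of $X$ on either side
of $\tau$ is at distance at least $m$ from $\tau$, so
\begin{equation}\label{eq:sum}
 \sum_jp_j(t)=\sum_{\xi\in X}G_\xi(s)^2
 \le K(w)^2+2\sum_{m\ge1}\frac{w^2}{m^2}=K(w)^2+\frac{\pi^2}3w^2 .
\end{equation}
Now $K(w)^2=\prod_{m\ge1}(1-w^2/m^2)^4$ is a convex function of
$w^2\in[0,\frac14]$, being a product of nonnegative, decreasing, convex
functions of $w^2$. Its values at the endpoints are $1$ and $16/\pi^4<1/6$, so
$K(w)^2\le1-\frac{10}3w^2$. Since $10-\pi^2>1/8$, the right-hand side of
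\eqref{eq:sum} is at most $1-w^2/24=1-W(t)/96$. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:kernel}

We replace the double zero of $K$ at each integer $k\ne0$ by two zeros
$k/(1\pm\varepsilon_k)$. This splitting is symmetric in the variable $1/s$,
which keeps the peak of the kernel at the origin. To choose $\varepsilon_k$, set
\[
 r_k(s)=|1-k/s|,\qquad \eta_k=\sqrt{k^2+1}-|k|,\qquad
 I_k=\{s\ne0: r_k(s)<\eta_k\}.
\]
For $k\ge1$ we have $1-\eta_k^2=2k\eta_k$, so $I_k$ is the open interval with
endpoints $k/(1\pm\eta_k)=\frac1{2\eta_k}\mp\frac12$. It has length one and
midpoint $\frac12(k+\sqrt{k^2+1})$. Consecutive midpoints are less than $1$
apart, $1\in I_1$, and $I_{-k}=-I_k$. Hence the intervals $I_k$ cover
$\{|s|\ge1\}\supset X\setminus\{0\}$, and each of them contains at most one point
of $X$.

Let $\varepsilon_k=r_k(\tau)$ if $I_k$ contains a point $\tau\in X$, and let
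$\varepsilon_k=0$ otherwise. Then $0\le\varepsilon_k\le\eta_k$, and every
$\tau\in X\setminus\{0\}$ satisfies
\begin{equation}\label{eq:eps}
 \varepsilon_k\le r_k(\tau)\quad\text{for all $k\ne0$, with equality for some $k$.}
\end{equation}
We define
\begin{equation}\label{eq:g}
 g(s)=K(s)\prod_{k\ne0}\Big(1-\frac{\varepsilon_k^2\,s^2}{(s-k)^2}\Big).
\end{equation}
The poles are cancelled by the double zeros of $K$, and
$\sum_k\varepsilon_k^2/k^2<\infty$. So the right-hand side converges locally
uniformly to an entire function, which is real on $\R$ and has $g(0)=1$.

We record the elementary bounds that will be needed. From
$1/\eta_k=|k|+\sqrt{k^2+1}$ we get
\begin{equation}\label{eq:eta}
 \frac{\eta_k}{\sqrt2}\le\frac1{2|k|+1},\qquad
 \eta_k^2\le\frac1{4|k|+1},\qquad
 \eta_k\le\sqrt2-1<\frac5{12}.
\end{equation}
Keeping only the first factor in Euler's product for $\cos\pi(s-\frac12)$ gives
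$\sin\pi s\le4s(1-s)$ on $[0,1]$. As $16/\pi^2<5/3$, it follows that
\begin{equation}\label{eq:K1}
 K(s)\le\tfrac53(1-|s|)^2\qquad\text{for }|s|\le1 .
\end{equation}
On this range $|s|(1-|s|)^2\le4/27$, and outside it $K(s)\le(\pi s)^{-2}$. Hence
\begin{equation}\label{eq:K2}
 |s|K(s)\le\tfrac14\quad\text{for all }s,\qquad\qquad
 K(s)\le\tfrac19\quad\text{for }|s|\ge\tfrac34 .
\end{equation}

\medskip\noindent\emph{Reduction to one factor, and proof of \eqref{eq:peak}.}
By continuity it suffices to prove \eqref{eq:peak}--\eqref{eq:vanish} for
$s\notin\Z$. Fix such an $s$. The $k$th factor of the product in \eqref{eq:g} is
$1-\varepsilon_k^2/r_k(s)^2$. Call it \emph{large} if its modulus exceeds $1$. In
that case
\[
 \frac{|s-k|}{|s|}=r_k(s)<\frac{\varepsilon_k}{\sqrt2}\le\frac1{2|k|+1}.
\]
Since $|s|\le|k|+|s-k|$, this forces $|s-k|<1/2$. It also forces $|k/s|<4/3$, and
so $|s|>3/4$. Thus at most one factor is large, and none is if $|s|\le3/4$. This
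proves \eqref{eq:peak}.

Let $k$ be the index of the large factor if there is one, and any nonzero integer
otherwise. Put $\alpha=\sqrt{K(s)}$ and $\beta=\sqrt{K(s-k)}\le1$, and note that
$\alpha=r_k(s)\beta$. Discarding all the other factors gives
\begin{equation}\label{eq:one}
 |g(s)|\le|\alpha^2-\varepsilon_k^2\beta^2| .
\end{equation}

\medskip\noindent\emph{Proof of \eqref{eq:decay}.}
By \eqref{eq:K2} and \eqref{eq:eta}, we have $|s|\alpha^2\le1/4$ and
\[
 |s|\,\varepsilon_k^2\beta^2\le\eta_k^2\big(|k|+|s-k|K(s-k)\big)
 \le\eta_k^2\big(|k|+\tfrac14\big)\le\tfrac14 .
\]
Two numbers in $[0,\frac14]$ differ by at most $\frac14$, so \eqref{eq:one} gives
$|s\,g(s)|\le1/4$.

\medskip\noindent\emph{Proof of \eqref{eq:vanish}.}
If $1/2\le|s|\le3/4$, then \eqref{eq:peak}, \eqref{eq:K1} and $|\tau|\ge1$ give
$|g(s)|\le1-|s|\le|1-s/\tau|$. Let $|s|>3/4$. If there is a large factor, its
index satisfies $r_k(s)<\varepsilon_k\le r_k(\tau)$ by \eqref{eq:eps}. If there is
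none, \eqref{eq:eps} lets us choose $k$ with $\varepsilon_k=r_k(\tau)$. In both
cases
\[
 |r_k(s)-\varepsilon_k|\le|r_k(s)-r_k(\tau)|
 \le\Big|\frac ks\Big|\,\Big|1-\frac s\tau\Big|
 \le\big(1+r_k(s)\big)\Big|1-\frac s\tau\Big| .
\]
Multiplying by $\beta$ gives
$|\alpha-\varepsilon_k\beta|\le(\alpha+\beta)\,|1-s/\tau|$. Here $\alpha\le1/3$ by
\eqref{eq:K2} and $\varepsilon_k<5/12$ by \eqref{eq:eta}, so \eqref{eq:one} yields
\[
 |g(s)|\le(\alpha+\beta)(\alpha+\varepsilon_k\beta)\,|1-s/\tau|
 \le\tfrac43\cdot\tfrac34\,|1-s/\tau|=|1-s/\tau| .
\]

\medskip\noindent\emph{The spectrum.}
The Paley--Wiener theorem \cite[Chapter~2]{Young} states that an entire function
which is $O(e^{2\pi|s|})$ on $\C$ and square integrable on $\R$ has spectrum in
$[-1,1]$. It applies to the function $g^{[M]}$ obtained by keeping only the
factors with $|k|\le M$ in \eqref{eq:g}, since $g^{[M]}$ is entire and equals $K$
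times a rational function bounded at infinity. The proofs of \eqref{eq:peak} and
\eqref{eq:decay} used only $0\le\varepsilon_k\le\eta_k$, so both bounds hold for
$g^{[M]}$, and $|g^{[M]}(s)|\le\min\{1,1/|s|\}$. By dominated convergence,
$g^{[M]}\to g$ in $L^2(\R)$. Therefore $g$ has spectrum in $[-1,1]$ as well. \qed

\begin{thebibliography}{9}

\bibitem{ACG15}
J.-M. Aza\"is, Y. de Castro and F. Gamboa.
Spike detection from inaccurate samplings.
\emph{Appl. Comput. Harmon. Anal.} 38 (2015), 177--195.
Numbering as in the revised version of arXiv:1301.5873.

\bibitem{CF13}
E. J. Cand\`es and C. Fernandez-Granda.
Super-resolution from noisy data.
\emph{J. Fourier Anal. Appl.} 19 (2013), 1229--1254. arXiv:1211.0290.

\bibitem{CF14}
E. J. Cand\`es and C. Fernandez-Granda.
Towards a mathematical theory of super-resolution.
\emph{Comm. Pure Appl. Math.} 67 (2014), 906--956. arXiv:1203.5871.

\bibitem{F13}
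C. Fernandez-Granda.
Support detection in super-resolution.
In \emph{Proc. SampTA}, 2013. arXiv:1302.3921.

\bibitem{F16}
C. Fernandez-Granda.
Super-resolution of point sources via convex programming.
\emph{Inf. Inference} 5 (2016), 251--303. arXiv:1507.07034.

\bibitem{Garnett}
J. B. Garnett.
\emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Young}
R. M. Young.
\emph{An Introduction to Nonharmonic Fourier Series}. Academic Press, 1980.

\bibitem{Zygmund}
A. Zygmund.
\emph{Trigonometric Series}, 2nd edition. Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
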